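\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\dint}{\mathrm{d}}

\begin{document}

\title{The range of relaxation rates for queuing systems with dependent inter-arrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a subcritical G/GI/1 queue, started empty, whose service times are unbounded and have a finite exponential moment. The inter-arrival times are bounded, stationary and ergodic, with a prescribed limiting cumulant generating function $\Gamma$ that is differentiable and strictly convex on the real line. We determine all exponential rates at which the waiting time can approach its limit law in total variation. They form an interval. The left endpoint is the classical Chernoff exponent, and the right endpoint comes from a new lower bound on the distance, valid for every arrival sequence with the given $\Gamma$. The interval is nondegenerate whenever the moment generating function of the service time has an open domain, and the ratio of its endpoints can be arbitrarily large.
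\end{abstract}

\textbf{Keywords:} G/GI/1 queue; Dependent inter-arrival times; Relaxation time; Busy period; G\"artner-Ellis condition; Lower bound

\section{Introduction}

Ever since Erlang's work on telephone traffic, queuing systems have been dimensioned by steady-state formulas. These apply only after the system has forgotten its initial state. The time this takes, called the relaxation time, has a literature of its own, see \cite{BD}. It also tells how much of a simulation run or of a measured trace should be discarded.

We study this question for a first-in, first-out queue with one server. The service times $(S_n)_{n\in\Z}$ are nonnegative and i.i.d. They are independent of the nonnegative inter-arrival times $(Z_n)_{n\in\Z}$, which are stationary and ergodic. The waiting times satisfy
\[
W_0=0,\qquad W_{n+1}=(W_n+S_n-Z_{n+1})_+ .
\]
If $\E[S_0]<\E[Z_0]$, the law $\mathcal L(W_n)$ converges in total variation to a limit $\mu_*$, see \cite{Loynes,GM}. We are interested in
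\[
d_n:=|\mathcal L(W_n)-\mu_*|(\R_+),\qquad p_n:=\P(W_1>0,\ldots,W_n>0),
\]
that is, in the distance from equilibrium and the tail of the first busy period.

Dependent arrivals are commonly summarized by the function
\begin{equation}\label{GE}
\Gamma(\alpha)=\lim_{n\to\infty}\frac1n\ln\E\left[e^{\alpha(Z_1+\ldots+Z_n)}\right].
\end{equation}
Put $L(\beta):=\ln\E[e^{\beta S_0}]$. Glynn and Whitt \cite{GW} showed, under regularity conditions, that the tail exponent of $\mu_*$ is the positive root of $L(\beta)+\Gamma(-\beta)$. No other information on the dependence is needed. For i.i.d.\ arrivals the same function also governs relaxation: the exponential rate of convergence is minus its minimum, see e.g.\ \cite{VT}. For dependent arrivals, Lovas and R\'asonyi proved the following as part of Theorem 1.6 of \cite{LR}.

\begin{theorem}\label{thm:LR}
Let $Z$ be bounded and $\E[S_0]<\E[Z_0]$. Suppose that the limit \eqref{GE} exists and is differentiable near $0$, that $L(\beta)<\infty$ for some $\beta>0$, and that $S_0$ has a density with a positive lower bound on each compact subset of $\R_+$. Then $d_n\le c_1\exp(-c_2n^{1/3})$ for some $c_1,c_2>0$.
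\end{theorem}

Their method is based on Markov chains in random environments. In that framework Lovas later replaced $n^{1/3}$ by $n^{1/2}$ (Corollary 2.8 of \cite{Lovas}), and Lovas and Truquet \cite{LT} obtained related upper bounds under mixing conditions. Large deviations of the area swept during a busy period are studied in \cite{DM} for dependent input. That work assumes a sample path large deviation principle, a stronger property than \eqref{GE}; see \cite{DZa} for sufficient conditions.

For the queue itself, Loynes' representation and Chernoff's inequality give an exponential upper bound on $d_n$ in a few lines, and we claim no novelty for this. The question is what the exponent can be. We answer it completely when $\Gamma$ is given on the whole line and satisfies the following standing assumption.

\begin{assumption}\label{basic}
The function $\Gamma:\R\to\R$ is differentiable and strictly convex, $\Gamma(0)=0$, and $0\le\Gamma'\le M$ for some $M<\infty$. Moreover, $\P(S_0>s)>0$ for all $s$, $L(\beta)<\infty$ for some $\beta>0$, and $\E[S_0]<m:=\Gamma'(0)$.
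\end{assumption}

\begin{definition}
$\ZZ(\Gamma)$ is the class of bounded, nonnegative, stationary and ergodic sequences $Z$ that satisfy \eqref{GE} for all $\alpha\in\R$.
\end{definition}

Jensen's inequality gives $\Gamma(\alpha)\ge\alpha\E[Z_0]$ for all $\alpha$, so $\E[Z_0]=m$ throughout $\ZZ(\Gamma)$. Every service law of Theorem \ref{thm:LR} is allowed, and no density is required.

We need some more notation. Let $\Gamma_0(\alpha):=\Gamma(\alpha)-m\alpha$, which is positive for $\alpha\ne0$, and
\[
I(x):=\sup_{\beta\ge0}\{\beta x-L(\beta)\},\qquad J(x):=\sup_{\alpha\in\R}\{\alpha x-\Gamma(\alpha)\}.
\]
For $t\ge0$ define
\begin{equation}\label{AB}
A(t):=\inf_{\alpha>0}\frac{1+t\Gamma_0(-\alpha)}{\alpha},\qquad
B(t):=\inf_{\alpha>0}\frac{1+t\Gamma_0(\alpha)}{\alpha},
\end{equation}
and set $H(-t):=A(t)$, $H(t):=B(t)$. For $u,v\ge0$ with $u+v>0$ let
\[
f_{u,v}(t):=mt+H(t-u)-A(u),\qquad 0\le t\le u+v.
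\]
For a Lipschitz function $f$ on $[0,T]$, let $\hat f$ be its least concave majorant and
\[
\I(f):=\int_0^T I(\hat f'(t))\,\dint t .
\]
The two exponents of this paper are
\[
\ga_-:=\sup_{\beta\ge0}\{-L(\beta)-\Gamma(-\beta)\},\qquad
\ga_+:=\inf_{\substack{u,v\ge0\\ u+v>0}}\frac{1+\I(f_{u,v})}{u+v}.
\]
We shall see that $0<\ga_-\le\ga_+<\infty$.

\begin{theorem}\label{thm:bounds}
Under Assumption \ref{basic}, every $Z\in\ZZ(\Gamma)$ satisfies
\[
e^{-\ga_+n+o(n)}\le d_n\le e^{-\ga_-n+o(n)} .
\]
The same bounds hold for $p_n$.
\end{theorem}

Neither bound can be improved, and every rate between them occurs.

\begin{theorem}\label{thm:examples}
Under Assumption \ref{basic}, for each $\ga\in[\ga_-,\ga_+]$ there is $Z\in\ZZ(\Gamma)$ such that
\[
\lim_{n\to\infty}\frac1n\ln d_n=\lim_{n\to\infty}\frac1n\ln p_n=-\ga .
\]
It takes values in $[0,M]$ and is a function of a stationary, irreducible, aperiodic Markov chain on a countable set. For $\ga=\ga_+$, one sequence works for all service laws satisfying Assumption \ref{basic}.
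\end{theorem}

Our last theorem concerns the size of this interval.

\begin{theorem}\label{thm:gap}
Let Assumption \ref{basic} hold.
\begin{enumerate}
\item[(i)] If $\{\beta:L(\beta)<\infty\}$ is open, then $\ga_-<\ga_+$.
\item[(ii)] Suppose that $\Gamma_0(\alpha)\sim\kappa|\alpha|^r$ as $\alpha\to0$, with $\kappa>0$, $r>1$. Let $S_0=|\sigma+\eps G|$ with $G$ standard normal. Then
\[
\lim_{\sigma\uparrow m}\,\lim_{\eps\downarrow0}\,\frac{\ga_+}{\ga_-}=\frac1{u_r+v_r},
\]
where $u_r=r^{-r/(r-1)}$ and $v_r>0$ solves $v_r^{1/r}+v_r=u_r^{1/r}-u_r$. This limit equals $2+\sqrt2$ for $r=2$, and it exceeds $r/2$ for every $r$.
\end{enumerate}
\end{theorem}

Thus, in contrast with the tail exponent of $\mu_*$, the relaxation rate is not determined by $\Gamma$ and the service law. For exponential service times this is so for \emph{every} admissible $\Gamma$. If $\ZZ(\Gamma)$ contains an i.i.d.\ sequence, that sequence has the smallest rate in the class (Remark \ref{rem:iid}), and (ii) applies with $r=2$. Every $r>1$ is possible: take $\Gamma'(\alpha)=1+\mathrm{sgn}(\alpha)|\alpha|^{r-1}/(1+|\alpha|^{r-1})$. Hence $\ga_+/\ga_-$ is unbounded even among systems that satisfy all the hypotheses of Theorem \ref{thm:LR}.

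\begin{remark}
The formula for $\ga_+$ can be read as follows. At probability level $e^{-c}$, the sum of $ct$ consecutive inter-arrival times can fall short of its mean by $cA(t)$, or exceed it by $cB(t)$, and by no more. Such Chernoff envelopes are known in network calculus as effective envelopes, see \cite{LBL}. Every member of $\ZZ(\Gamma)$ must produce bursts with shortfall $cA(u)$, but it may choose their shape. The least harmful shape is $f_{u,v}$: the shortfall comes as late as possible and is then made up as fast as possible. In the definition of $\ga_+$, the term $1$ is the cost of the burst and $\I(f_{u,v})$ is the cost of service times that keep the server busy throughout.
\end{remark}

Section \ref{tools} reduces the problem to the probability that the cumulative service time stays above a barrier. Sections \ref{p1}, \ref{p2} and \ref{p3} prove Theorems \ref{thm:bounds}, \ref{thm:examples} and \ref{thm:gap}, respectively.

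\section{Busy periods and barriers}\label{tools}

Assumption \ref{basic} is in force from now on. Write
\[
\Sigma_k:=\sum_{j=0}^{k-1}S_j,\qquad D_k:=\sum_{j=1}^k(Z_j-m),\qquad X_k:=\Sigma_k-\sum_{j=1}^kZ_j .
\]
Then $p_n=\P(X_1>0,\ldots,X_n>0)$. We also use $q_n:=\P(X_1\ge1,\ldots,X_n\ge1)\le p_n$.

The function $I$ is nonnegative, convex and nondecreasing, vanishes on $(-\infty,\E S_0]$, and tends to infinity. It is finite because $I(x)\le-\ln\P(S_0\ge x)$. We denote its right derivative by $I'_+$ and put $\ell:=I'_+(M)$. The function $J$ is convex and lower semicontinuous, vanishes only at $m$, and is infinite outside $[0,M]$. We use three standard facts.
\begin{itemize}
\item Cram\'er's theorem (Corollary 2.2.19 of \cite{DZ}): $n^{-1}\ln\P(\Sigma_n\ge nx)\to-I(x)$ for every $x$.
\item The G\"artner-Ellis lower bound (Theorem 2.3.6 of \cite{DZ}): if $Z\in\ZZ(\Gamma)$, $O$ is open and $x\in O$, then $\P(m+D_n/n\in O)\ge e^{-nJ(x)+o(n)}$.
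\item Convex duality (Theorems 23.5 and 31.1 of \cite{Rock}): $I(x)=\beta x-L(\beta)$ for $\beta=I'_+(x)$ and, since $I$ is finite,
\begin{equation}\label{dual}
\ga_-=\min_x\{I(x)+J(x)\}.
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:reduction}
For $Z\in\ZZ(\Gamma)$, $n\ge1$ and $K>0$,
\[
\frac{q_n-e^{-nI(K)}}{Kn}\le d_{n-1}\le2\sum_{k\ge n}p_k .
\]
Consequently, if $p_n\le e^{-an+o(n)}$ and $q_n\ge e^{-bn+o(n)}$ with $a,b\in(0,\infty)$, then both $d_n$ and $p_n$ lie between $e^{-bn+o(n)}$ and $e^{-an+o(n)}$.
\end{lemma}

\begin{proof}
Let $Y_k:=\sum_{j=1-k}^0(S_{j-1}-Z_j)$ and $V_n:=\max_{0\le k\le n}Y_k$. By Loynes' construction \cite{Loynes}, $V_n$ has the law of $W_n$ and increases to a variable $V_\infty$ with law $\mu_*$. By stationarity,
\[
V_n-V_{n-1}=\Big(\min_{1\le k\le n}(Y_n-Y_{n-k})\Big)_+
\]
has the law of $(\min_{1\le k\le n}X_k)_+$. Hence $d_{n-1}\le2\P(V_{n-1}\ne V_\infty)\le2\sum_{k\ge n}p_k$. With $\Phi(w):=\min\{w,Kn\}$ we also get
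\[
Kn\,d_{n-1}\ge\E[\Phi(V_\infty)-\Phi(V_{n-1})]\ge\E[\Phi(V_n)-\Phi(V_{n-1})]\ge q_n-\P(V_n>Kn),
\]
and $\P(V_n>Kn)\le\P(\Sigma_n>Kn)\le e^{-nI(K)}$. For the last assertion choose $K$ with $I(K)>b$.
\end{proof}

Call $f:[0,T]\to\R$ a \emph{barrier} if it is nondecreasing, $M$-Lipschitz and $f(0)=0$. Since $f(t)\le\hat f(t)\le\min\{Mt,f(T)\}$, the function $\hat f$ is then a barrier too, and $\hat f(T)=f(T)$. For $c>0$, the barrier $t\mapsto cf(t/c)$ on $[0,cT]$ has cost $c\,\I(f)$. The next two lemmas are a form of the familiar principle that a random walk stays above a curve most cheaply by following its concave majorant.

\begin{lemma}\label{lem:barrier}
Let $f,g$ be barriers on $[0,T]$.
\begin{enumerate}
\item[(a)] $\I(f)\ge tI(f(t)/t)$ for $0<t\le T$.
\item[(b)] If $\hat g\ge f-\delta$ with $\delta\ge0$, then $\I(g)\ge\I(f)-\ell\delta$.
\item[(c)] If $T=n$ is an integer and $f$ is affine between consecutive integers, then $\P(\Sigma_k\ge f(k),\ 1\le k\le n)\le e^{-\I(f)}$.
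\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Jensen's inequality on $[0,t]$, as $I$ is nonnegative and nondecreasing.

In (b) we have $\hat g-\hat f\ge-\delta$. The function $\beta(t):=I'_+(\hat f'(t))$ is nonincreasing with values in $[0,\ell]$. Let $t_y$ be the length of the initial interval on which $\beta>y$. By convexity of $I$ and Fubini's theorem,
\[
\I(g)-\I(f)\ge\int_0^T\beta(t)(\hat g-\hat f)'(t)\,\dint t=\int_0^\ell(\hat g-\hat f)(t_y)\,\dint y\ge-\ell\delta .
\]

In (c), $\hat f$ has a constant slope $x_k$ on $[k-1,k]$, and $\hat f(k)=f(k)$ if $k=n$ or $x_k>x_{k+1}$. Put $\beta_k:=I'_+(x_k)$ and $\beta_{n+1}:=0$. On the event in question,
\[
\sum_{k=1}^n\beta_k(S_{k-1}-x_k)=\sum_{k=1}^n(\beta_k-\beta_{k+1})(\Sigma_k-\hat f(k))\ge0 .
\]
By Markov's inequality this has probability at most $\prod_ke^{L(\beta_k)-\beta_kx_k}=e^{-\I(f)}$.
\end{proof}

\begin{lemma}\label{lem:lower}
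Let $Z\in\ZZ(\Gamma)$, let $f$ be a barrier on $[0,1]$ and let $a\ge0$. Suppose that, for every $\eps>0$,
\begin{equation}\label{below}
\P\big(Z_1+\ldots+Z_k\le nf(k/n)+\eps n,\ 1\le k\le n\big)\ge e^{-an+o(n)} .
\end{equation}
Then $q_n\ge e^{-(a+\I(f))n+o(n)}$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and an integer $b>2M/\eps$. Let $k_i:=\lfloor in/b\rfloor$ and $x_i:=b\,(\hat f(i/b)-\hat f((i-1)/b))$. Suppose that
\[
\Sigma_{k_i}-\Sigma_{k_{i-1}}\ge(k_i-k_{i-1})x_i,\qquad 1\le i\le b.
\]
Then $\Sigma_{k_i}\ge n\hat f(i/b)-bM$. As $\Sigma$ is nondecreasing, $\Sigma_k\ge nf(k/n)-Mn/b-bM$ for all $k\le n$. Jensen's inequality gives $b^{-1}\sum_iI(x_i)\le\I(f)$, so by Cram\'er's theorem
\begin{equation}\label{above}
\P\big(\Sigma_k\ge nf(k/n)-\eps n,\ 0\le k\le n\big)\ge e^{-n\I(f)+o(n)} .
\end{equation}

Let $M'\ge M$ be an upper bound for $Z$ and let $j:=\lceil2\eps n\rceil+1$. Intersect three independent events: the one in \eqref{below}, the event that $S_0,\ldots,S_{j-1}\ge M'+1$, and the one in \eqref{above} for the shifted sequence $S_j,S_{j+1},\ldots$ On the intersection, $X_k\ge k\ge1$ for $1\le k\le j$. For $j<k\le n$,
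\[
X_k\ge j(M'+1)+nf((k-j)/n)-nf(k/n)-2\eps n\ge j-2\eps n\ge1 .
\]
Thus $\liminf n^{-1}\ln q_n\ge-a-\I(f)+2\eps\ln\P(S_0\ge M'+1)$. Let $\eps\to0$.
\end{proof}

\begin{lemma}\label{lem:env}
The functions $A,B$ are concave and nondecreasing, tend to infinity, and are $o(t)$ as $t\to\infty$. They satisfy $0\le A(t)\le mt$ and $0\le B(t)\le(M-m)t$. If $\alpha\ne0$, $x=\Gamma'(\alpha)$ and $t=1/J(x)$, then
\begin{equation}\label{touch}
H(\mathrm{sgn}(\alpha)t)=|x-m|\,t=\frac{1+t\Gamma_0(\alpha)}{|\alpha|}.
\end{equation}
\end{lemma}

\begin{proof}
We treat $B$. The proof for $A$ is the same, using $\Gamma_0(-\alpha)\le m\alpha$ for $\alpha>0$.

The function $B$ is an infimum of nonnegative, nondecreasing affine functions. The ratio $\Gamma_0(\alpha)/\alpha$ is positive and increasing on $(0,\infty)$, is at most $M-m$, and tends to $0$ as $\alpha\downarrow0$. This gives $B(t)\le(M-m)t$ and $B(t)=o(t)$. It also gives $B(t)\ge\min\{1/\eta,\,t\Gamma_0(\eta)/\eta\}$ for each $\eta>0$, so $B(t)\to\infty$. Finally, $1/t=J(x)\ge\alpha'(x-m)-\Gamma_0(\alpha')$ for all $\alpha'>0$, with equality at $\alpha'=\alpha$. This is \eqref{touch}.
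\end{proof}

In particular, each $f_{u,v}$ is a barrier. For $c>0$ write $A_c(t):=cA(t/c)$, and define $B_c$, $H_c$ likewise. These functions are obtained by replacing $1$ by $c$ in \eqref{AB}, so they are nondecreasing in $c$. As $A_c,B_c$ are nondecreasing and subadditive,
\begin{equation}\label{incr}
-A_c(t-s)\le H_c(t)-H_c(s)\le B_c(t-s),\qquad s\le t .
\end{equation}

\begin{lemma}\label{lem:F}
The function $F(u,v):=(1+\I(f_{u,v}))/(u+v)$ is continuous, and $0<\ga_-\le\ga_+\le I(m)$.
\end{lemma}

\begin{proof}
Let $T=u+v$. The barrier $s\mapsto f_{u,v}(Ts)/T$ on $[0,1]$ depends continuously on $(u,v)$ in the uniform norm. Hence $F$ is continuous by Lemma \ref{lem:barrier}(b). The function $f_{u,0}$ is concave with slopes at most $m$, so $F(u,0)\le1/u+I(m)$ and $\ga_+\le I(m)$. The derivative of $L(\beta)+\Gamma(-\beta)$ at $0$ is $\E[S_0]-m<0$, so $\ga_->0$. Finally, for $\beta>0$ with $L(\beta)<\infty$,
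\begin{align}
1+\I(f_{u,v})&\ge1+\beta\big(mT+B(v)-A(u)\big)-TL(\beta)\label{tilt1}\\
&\ge T\big(-L(\beta)-\Gamma(-\beta)\big)+v\Gamma_0(-\beta).\label{tilt2}
\end{align}
Here we used $I(x)\ge\beta x-L(\beta)$ and then $\beta A(u)\le1+u\Gamma_0(-\beta)$. Therefore $\ga_+\ge\ga_-$.
\end{proof}

\section{Proof of the universal bounds}\label{p1}

The G\"artner-Ellis theorem prescribes only the total size of a burst. We control its shape by observing that a violation of the envelopes, measured from the \emph{end} of the burst in either direction, is exponentially rarer than the burst itself. No independence is needed for this comparison.

\begin{lemma}\label{lem:burst}
Let $Z\in\ZZ(\Gamma)$, $u>0$, $v\ge0$ and $T=u+v$. Then \eqref{below} holds for every $\eps>0$ with $f(s)=f_{u,v}(Ts)/T$ and $a=1/T$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Put $c:=n/T$, $k_0:=\lfloor uc\rfloor$ and
\begin{align*}
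E_n&:=\{D_{k_0}\le-cA(u)+\eta c\},\\
G_n&:=\{D_k-D_{k_0}>H_c(k-k_0)+\eta c\text{ for some }0\le k\le n\}.
\end{align*}
The definition of $A$ gives
\[
J\big(m-A(u)/u\big)=\sup_{\alpha\ge0}\{\alpha A(u)/u-\Gamma_0(-\alpha)\}\le1/u .
\]
By the G\"artner-Ellis lower bound, $\P(E_n)\ge e^{-c+o(n)}$.

Since $B$ is continuous and $[0,T]$ is compact, there is a finite set $\mathcal A\subset(0,\infty)$ such that each $t\in[0,T]$ has an $\alpha\in\mathcal A$ with $(1+t\Gamma_0(\alpha))/\alpha<B(t)+\eta/2$. By \eqref{GE}, we have $\ln\E[e^{\alpha D_j}]\le j\Gamma_0(\alpha)+o(n)$ uniformly in $0\le j\le n$ and $\alpha\in\mathcal A$. Using the $\alpha$ that belongs to $t=j/c$, we obtain
\[
\P(D_j>B_c(j)+\eta c)\le\exp\big(-c-\tfrac12\eta c\min\mathcal A+o(n)\big),
\]
uniformly in $0\le j\le n$. The same argument bounds $\P(-D_j>A_c(j)+\eta c)$. By stationarity, these two estimates cover the indices $k\ge k_0$ and $k\le k_0$ in $G_n$, respectively. So $\P(G_n)\le e^{-(1+\eta')c+o(n)}$ for some $\eta'>0$, and
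\[
\P(E_n\setminus G_n)\ge e^{-n/T+o(n)} .
\]
On $E_n\setminus G_n$ we have, for all $k\le n$,
\[
Z_1+\ldots+Z_k\le mk+H_c(k-k_0)-cA(u)+2\eta c\le cf_{u,v}(k/c)+2\eta c+M .
\]
As $cf_{u,v}(k/c)=nf(k/n)$ and $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}.]
Lemmas \ref{lem:burst} and \ref{lem:lower} give $q_n\ge e^{-nF(u,v)+o(n)}$ for all $u>0$, $v\ge0$. By continuity of $F$, this yields $q_n\ge e^{-\ga_+n+o(n)}$. On the other hand, for $\beta\ge0$,
\[
p_n\le\E[e^{\beta X_n}]=e^{n(L(\beta)+\Gamma(-\beta))+o(n)},
\]
so $p_n\le e^{-\ga_-n+o(n)}$. Now apply Lemma \ref{lem:reduction}.
\end{proof}

\begin{remark}\label{rem:iid}
Suppose that the rescaled partial sums of $Z\in\ZZ(\Gamma)$ obey a large deviation principle in $C[0,1]$ with rate function $\int_0^1J(f'(t))\,\dint t$. For i.i.d.\ sequences this is Mogulskii's theorem (Theorem 5.1.2 of \cite{DZ}). Then \eqref{below} holds with $f(t)=xt$ and $a=J(x)$, where $x$ is a minimizer in \eqref{dual}. By Lemmas \ref{lem:reduction} and \ref{lem:lower}, the rate is exactly $\ga_-$.
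\end{remark}

\section{Proof of attainability}\label{p2}

Fix $\ga\in[\ga_-,\ga_+]$. We use the standard device of inserting rare, long, deterministic stretches into a constant sequence. Stretches of shape $H$ produce all of $\Gamma$ and give the rate $\ga_+$. When $\ga<\ga_+$, a second family lowers the rate to $\ga$ without changing $\Gamma$.

For integers $c\ge1$ let
\[
R_c:=c\min\{A(c),B(c)\},\qquad h_c(t):=\min\{H_c(t),R_c\},\quad t\in\R .
\]
If $\ga<\ga_+$, let $z_*$ minimize $I+J$. For $x\ge m$ we have $I(x)+J(x)\ge I(m)>\ga$, so $z_*<m$ by \eqref{dual}. On $[z_*,m]$ the function $I+J$ is continuous and nondecreasing, and runs from $\ga_-$ to $I(m)$. Hence there is $z<m$ with
\begin{equation}\label{z}
I(z)+J(z)=\ga,\qquad I+J\ge\ga\ \text{ on }[z,m].
\end{equation}
Put $\delta:=m-z$ and $\theta:=1/J(z)$. For integers $c$ with $c\ge\theta$ and $B(c)\ge\delta\theta$, let
\[
\tilde h_c(t):=\begin{cases}\min\{\delta|t|,\,c\delta\theta\},&t\le0,\\ \min\{B_c(t),\,c\delta\theta\},&t\ge0.\end{cases}
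\]
If $\ga=\ga_+$, the functions $\tilde h_c$ are omitted, and the construction depends on $\Gamma$ only.

We call $h_c$ and $\tilde h_c$ the \emph{profiles of order $c$}. Each such profile $h$ equals $\max h$ for $|t|\ge c^2$ and satisfies
\begin{equation}\label{incr2}
-A_c(t-s)\le h(t)-h(s)\le B_c(t-s),\qquad s\le t .
\end{equation}
For $h_c$ this follows from \eqref{incr}, since truncation moves increments towards $0$. For $\tilde h_c$ the upper bound is obtained in the same way. For the lower bound, note that
\begin{equation}\label{flat}
\tilde h_c(s)-\tilde h_c(t)\le\delta\min\{t-s,c\theta\}.
\end{equation}
As $\alpha\delta\le J(z)+\Gamma_0(-\alpha)$, the right-hand side is at most $(c+(t-s)\Gamma_0(-\alpha))/\alpha$ for every $\alpha>0$.

We now define a Markov chain. It has a root $o$ and, for each profile $h$ of order $c$, a loop of states $(h,j)$, $-c^2<j<c^2$. From $(h,j)$ it moves to $(h,j+1)$, where $(h,c^2)$ means $o$. From $o$ it moves to $(h,1-c^2)$ with probability $c^{-4}e^{-c}$, and it stays at $o$ with the remaining probability. The latter is positive because $2\sum_cc^{-4}e^{-c}<1$. The chain is irreducible, aperiodic and positive recurrent. If $\pi_o$ is the stationary mass of $o$, then each state of order $c$ has stationary mass $\pi_oc^{-4}e^{-c}$.

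Let $(\zeta_n)_{n\in\Z}$ be the stationary chain. If $\zeta_n=(h,j)$, let $N_n$ be the order of $h$ and $U_n:=h(j)-\max h\le0$. If $\zeta_n=o$, let $N_n:=U_n:=0$. Define
\[
Z_n:=m+U_n-U_{n-1},\qquad\text{so that}\quad D_n=U_n-U_0 .
\]
This is a function of the irreducible, aperiodic chain $(\zeta_{n-1},\zeta_n)$, so it is stationary and ergodic. It takes values in $[0,M]$ by \eqref{incr2} and Lemma \ref{lem:env}. We record two properties. First,
\begin{equation}\label{moment}
C:=\E[e^{N_0}]\le1+4\sum_{c\ge1}c^{-2}<\infty .
\end{equation}
Second, if $\zeta_i=(h,j)$ has order $c$, then for all $k\in\Z$
\begin{equation}\label{dom}
U_{i+k}\le h(j+k)-\max h,\quad\text{with equality if }|j+k|\le c^2 .
\end{equation}
Indeed, the chain is deterministic along a loop, and the right-hand side is $0$ for the remaining $k$.

\begin{lemma}\label{lem:cgf}
The sequence $Z$ belongs to $\ZZ(\Gamma)$.
\end{lemma}

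\begin{proof}
Let $\alpha>0$. If $\zeta_0=o$ then $D_n\le0$. Otherwise \eqref{dom} and \eqref{incr2} give $D_n\le B_{N_0}(n)$. In both cases $\alpha D_n\le N_0+n\Gamma_0(\alpha)$. For $\alpha<0$, applying \eqref{dom} at $i=n$ gives $\alpha D_n\le N_n+n\Gamma_0(\alpha)$ in the same way. By \eqref{moment},
\[
\E[e^{\alpha D_n}]\le Ce^{n\Gamma_0(\alpha)} .
\]

For the converse let $\alpha\ne0$, $t:=1/J(\Gamma'(\alpha))$ and $c:=\lceil n/t\rceil$. For large $n$ we have $n\le c^2$ and $H_c(\pm n)\le cH(\pm t)<R_c$, because $A$ and $B$ tend to infinity. Consider the event $\{\zeta_0=(h_c,0)\}$ if $\alpha>0$, and $\{\zeta_n=(h_c,0)\}$ if $\alpha<0$. It has probability $e^{-n/t+o(n)}$. On this event, \eqref{touch} yields
\[
\alpha D_n=|\alpha|H_c(\mathrm{sgn}(\alpha)n)\ge|\alpha|H_{n/t}(\mathrm{sgn}(\alpha)n)=n/t+n\Gamma_0(\alpha).
\]
Hence $\E[e^{\alpha D_n}]\ge e^{n\Gamma_0(\alpha)+o(n)}$.
\end{proof}

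A long busy period may overlap many loops. The next lemma shows that only the last one has to be paid for.

\begin{lemma}\label{lem:path}
Let $f$ be the barrier on $[0,n]$ that interpolates the values $f(k)=Z_1+\ldots+Z_k$ linearly. Then, almost surely,
\[
\I(f)\ge\ga n-N_n-\ell M .
\]
\end{lemma}

\begin{proof}
If $U_n\ge U_0$, then $f(n)\ge mn$, and Lemma \ref{lem:barrier}(a) gives $\I(f)\ge nI(m)\ge\ga n$. So assume $U_n<U_0$. Then $\zeta_n=(h,j)$ for a profile $h$ of order $c=N_n$, and by \eqref{dom}
\begin{equation}\label{drop}
0<U_0-U_n\le h(j-n)-h(j).
\end{equation}

\emph{Case 1: $h=\tilde h_c$.} Put $y:=(U_0-U_n)/n$, so that $f(n)=(m-y)n$. By \eqref{drop} and \eqref{flat}, $0<y\le\delta$ and $ny\le c\delta\theta$. Since $J$ is convex and $J(m)=0$, we have $nJ(m-y)\le nyJ(z)/\delta\le c$. By Lemma \ref{lem:barrier}(a) and \eqref{z},
\[
\I(f)+c\ge n\big(I(m-y)+J(m-y)\big)\ge\ga n .
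\]

\emph{Case 2: $h=h_c$.} As $h_c$ is nondecreasing on $[0,\infty)$, \eqref{drop} forces $w:=n-j>0$. It also shows that $H_c(j)<R_c$. We claim that, for integers $0\le k\le n$,
\begin{equation}\label{compare}
\hat f(k)\ge mk+h_c(k-w)-h_c(-w)\ge mk+H_c(k-w)-A_c(w).
\end{equation}
If $w\le c^2$, the middle term equals $f(k)$ by \eqref{dom}. If $w>c^2$, then $h_c(-w)=R_c$, and the current loop began at time $k_1:=w-c^2\in(0,n)$. For $k\ge k_1$ the middle term is $mk+U_k$, which is at most $f(k)$ because $U_0\le0$. In particular $f(k_1)\ge mk_1$. For $k\le k_1$ the middle term is $mk$, which is therefore at most $\hat f(k)$ by concavity. This proves the first inequality in \eqref{compare}.

The second inequality is equivalent to
\[
(H_c(k-w)-R_c)_+\le(A_c(w)-R_c)_+ .
\]
For $k\le w$ this holds because $A_c$ is nondecreasing. For $k>w$ it holds because $H_c(k-w)\le H_c(j)<R_c$.

If $w>n$, concavity gives $A_c(w-k)-A_c(w)\ge A_c(n-k)-A_c(n)$. So the last term of \eqref{compare} remains a lower bound for $\hat f(k)$ when $w$ is replaced by $\min\{w,n\}$. With $u:=\min\{w,n\}/c$ and $v:=n/c-u$, this says that $\hat f(k)\ge cf_{u,v}(k/c)$ at all integers $k\in[0,n]$. Hence $\hat f(t)\ge cf_{u,v}(t/c)-M$ on $[0,n]$. By Lemma \ref{lem:barrier}(b) and the definition of $\ga_+$,
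\[
\I(f)\ge c\,\I(f_{u,v})-\ell M\ge\ga_+n-c-\ell M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}.]
Condition on $Z$ and apply Lemma \ref{lem:barrier}(c). By Lemma \ref{lem:path} and \eqref{moment},
\[
p_n\le\E[e^{-\I(f)}]\le Ce^{\ell M}e^{-\ga n}.
\]
If $\ga=\ga_+$, the proof of Theorem \ref{thm:bounds} gives $q_n\ge e^{-\ga n+o(n)}$. If $\ga<\ga_+$, take $n$ large and $c:=\lceil n/\theta\rceil$. The event $\{\zeta_n=(\tilde h_c,0)\}$ has probability $e^{-nJ(z)+o(n)}$, and on it $Z_1=\ldots=Z_n=z$. Lemma \ref{lem:lower} for the barrier $t\mapsto zt$, together with \eqref{z}, gives $q_n\ge e^{-\ga n+o(n)}$ again. Lemma \ref{lem:reduction} completes the proof.
\end{proof}

\section{Proof of the gap estimates}\label{p3}

Throughout this section $T=u+v$.

\begin{proof}[Proof of Theorem \ref{thm:gap}(i).]
The function $L(\beta)+\Gamma(-\beta)$ has a negative derivative at $0$ and is at least $L(\beta)-M\beta$ for $\beta\ge0$. It tends to infinity at the right end of its domain, because the domain is open and $S_0$ is unbounded. So it has an interior minimizer $\beta_*>0$. Put $z_*:=L'(\beta_*)=\Gamma'(-\beta_*)$. The inequality $I(x)\ge\beta_*x-L(\beta_*)$ is strict unless $x=z_*$.

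Suppose that $F(u,v)=\ga_-$. By \eqref{tilt1} and \eqref{tilt2} with $\beta=\beta_*$, we must have $v=0$ and equality in \eqref{tilt1}. Since $f_{u,0}$ is concave, it follows that $f_{u,0}(t)=z_*t$, that is, $A(t)=(m-z_*)t$ on $[0,u]$. By concavity, $A(t)\le(m-z_*)t$ for all $t\ge0$. This contradicts \eqref{touch} for $\alpha<-\beta_*$, as then $\Gamma'(\alpha)<z_*$. Hence $F>\ga_-$ everywhere.

As $T\to0$ we have $F\ge1/T\to\infty$. As $T\to\infty$, Lemma \ref{lem:barrier}(a) gives
\[
F(u,v)\ge I\big(m-A(T)/T\big)\longrightarrow I(m)\ge\beta_*m-L(\beta_*)=\ga_-+\Gamma_0(-\beta_*)>\ga_- .
\]
Since $F$ is continuous, its infimum is strictly larger than $\ga_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}(ii).]
Fix $\sigma<m$ so close to $m$ that $\sigma=\Gamma'(\alpha)$ for some $\alpha<0$, and put $\Delta:=m-\sigma$. Since $\E[S_0]\ge\sigma$, we have $I(\sigma)=0$. Since $L(\beta)\le\ln2+\beta\sigma+\beta^2\eps^2/2$ for $\beta\ge0$, we have $I(x)\to\infty$ as $\eps\downarrow0$ for each $x>\sigma$. For $0<\eta<\Delta$, \eqref{dual} gives
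\[
\min\{J(\sigma+\eta),I(\sigma+\eta)\}\le\ga_-\le J(\sigma).
\]
Hence $\ga_-\to J(\sigma)$ as $\eps\downarrow0$.

The concave function $A(t)-\Delta t$ tends to $-\infty$, and it takes positive values by \eqref{touch}. Let $\bar u$ be its largest maximizer, let $\bar v$ solve $B(\bar v)+\Delta\bar v=A(\bar u)-\Delta\bar u$, and put $\tau:=\bar u+\bar v$. We have
\[
f_{u,v}(t)-\sigma t=\big(H(t-u)+\Delta(t-u)\big)-\big(A(u)-\Delta u\big).
\]
Thus $f_{u,v}(t)\le\sigma t$ on $[0,T]$ if and only if $u\le\bar u$ and $B(v)+\Delta v\le A(u)-\Delta u$. This holds at $(\bar u,\bar v)$, and it fails whenever $T>\tau$. At $(\bar u,\bar v)$ all slopes of the concave majorant are at most $\sigma$, so $\I(f_{\bar u,\bar v})=0$ and $\ga_+\le1/\tau$.

Fix $\eta>0$. On the set $\{T\ge\tau+\eta\}$, the function
\[
(u,v)\mapsto\frac1T\max_{0\le t\le T}\big(f_{u,v}(t)-\sigma t\big)
\]
is continuous and positive. It is at least $\Delta-A(T)/T$, which tends to $\Delta$ as $T\to\infty$. So it is bounded below by some $\rho>0$ that does not depend on $\eps$. At a maximizing $t$, Lemma \ref{lem:barrier}(a), convexity and $I(\sigma)=0$ give
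\[
\I(f_{u,v})\ge tI(\sigma+\rho T/t)\ge TI(\sigma+\rho).
\]
Therefore $\ga_+\ge\min\{1/(\tau+\eta),I(\sigma+\rho)\}$. We conclude that
\begin{equation}\label{ratio}
\lim_{\eps\downarrow0}\frac{\ga_+}{\ga_-}=\frac{t_\sigma}{\tau},\qquad\text{where }t_\sigma:=\frac1{J(\sigma)}.
\end{equation}

It remains to let $\sigma\uparrow m$. In \eqref{AB}, the values of $\alpha$ above any fixed positive level give terms that grow at least linearly in $t$, so they are irrelevant for large $t$. The hypothesis on $\Gamma_0$ thus implies
\[
A(t)\sim B(t)\sim\lambda t^{1/r}\quad(t\to\infty),\qquad\lambda:=\min_{a>0}\frac{1+\kappa a^r}{a}.
\]
We have $t_\sigma\to\infty$, and $A(t_\sigma)=\Delta t_\sigma$ by \eqref{touch}. Hence both $A(st_\sigma)/(\Delta t_\sigma)$ and $B(st_\sigma)/(\Delta t_\sigma)$ tend to $s^{1/r}$. By monotonicity, the convergence is locally uniform in $s\ge0$. By concavity, $\bar u/t_\sigma$ tends to the unique maximizer $u_r$ of $s^{1/r}-s$. The equation defining $\bar v$ then gives $\bar v/t_\sigma\to v_r$. With \eqref{ratio}, this proves the limit formula.

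For $r=2$ we find $u_2=1/4$ and $v_2=(3-2\sqrt2)/4$, so $1/(u_2+v_2)=2+\sqrt2$. In general $v_r<u_r<1/r$, so $1/(u_r+v_r)>r/2$.
\end{proof}

\end{document}
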